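\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mlo}{\underline{m}}
\newcommand{\mhi}{\overline{m}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{\textbf{Spontaneous Spin-Up and Locally Order-Optimal Attitude Consensus of Directed Rigid Body Networks with Generic Unknown Inertias}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether rigid bodies with unknown, different inertias can reach attitude consensus on a directed graph at a cost comparable to the optimum. Firstly, we study smooth protocols, static or dynamic, in which each body feeds back its local consensus error with a finite invertible static gain. On a strongly connected graph that is not detailed balanced, every such protocol is unstable for almost every choice of inertias at which its linearization synchronizes: the network spins itself up from states arbitrarily close to rest. The criterion is exact, since proportional feedback is stable for all inertias under detailed balance. Secondly, we give a nonsmooth event-triggered protocol, with a prescribed minimum inter-event time, for every strongly connected graph. It needs a common clock and bounds on the inertias. For generic or identical inertias, its cost near rest is within a constant factor of the centralized optimum with known inertias. The factor is proportional to a condition number of the inertia mismatch. No smooth static feedback has this property, and no inertia-independent distributed protocol has it without strong connectivity. Finally, we exhibit directed rings of almost identical bodies that start in exact consensus with an arbitrarily small spin, accelerate to a rate that we compute, and settle into permanent disagreement.
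\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ttitude} consensus requires a group of rigid bodies to agree on their orientation and angular velocity by interacting with their neighbors \cite{survey}. Rigid bodies differ from double integrators in their curved configuration space and in the gyroscopic torque, which depends on the inertia. On undirected graphs, energy arguments handle both features \cite{DTK}, \cite{SSL}. Other designs cancel the gyroscopic torque with a known model \cite{Ren}, \cite{BBT}, or compensate the dynamics adaptively \cite{Wang}. For double integrators with unknown masses, relative feedback with suitable gains is enough even on directed graphs \cite{MRC}.

Optimal consensus adds a performance function to this problem. In differential graphical games \cite{VLH}, the policy of each agent is sought as a function of its local consensus error. Jin \emph{et al.} \cite{source} applied this idea to rigid bodies with unknown, different inertias on strongly connected graphs, using a polynomial critic and event-triggered updates. They assume that the drift of the consensus error is bounded by the error itself. This fails for spinning bodies with different gyroscopic accelerations. Exact synchronization by diffusive coupling needs a common free motion \cite{WWA}, and for generic inertias the only such motion is rest. Therefore, two questions arise. Does feedback of the consensus error keep the common spin under control? Can any protocol that does not know the inertias compete with the optimal controller that does?

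Linearization cannot answer the first question, because the common spin is a neutral mode. The averaged dynamics of a strongly coupled network \cite{LS} does not answer it either, because under proportional feedback the average is a free rigid body. We show that the answer is decided by a term of order four, which measures the circulation of the graph. The main contributions are the following.

1) We find an exact stability criterion for smooth error-driven protocols with finite invertible static gains on strongly connected graphs (Theorem 1). Without detailed balance, each such protocol spins up for almost all inertias at which its linearization synchronizes. On any of these graphs, and for almost all such inertias, it is unstable or has infinite cost from states arbitrarily close to rest. For a family of rings we follow the instability to its end (Theorem 4).

2) We construct an event-triggered protocol for every strongly connected graph that uses only bounds on the inertias (Theorem 2). It achieves local consensus at finite cost for all inertias within the bounds. For generic or identical inertias, its cost near rest has the same order as the centralized optimum. Smooth static feedback cannot do this. Neither can an inertia-independent distributed protocol on a graph that has a spanning tree but is not strongly connected (Theorem 3). The latter extension was proposed as future work in \cite{source}.

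Nonreciprocal coupling is known to generate rotating phases in physics \cite{FHLV}, and attracting rotations were recently found for consensus iterations on spheres over directed graphs \cite{ST}. The latter obstruct almost global convergence. The instability found here starts at consensus itself, although the linearized disagreement decays exponentially. It needs no external input, in contrast to the loss of internal stability studied in \cite{BMZ}. The comparison with a fully informed optimum follows the competitive ratios of \cite{LD}.

Section II collects preliminaries, and Section III formulates the problem. Section IV proves the main results. Section V treats the directed ring, and Section VI concludes.

\section{Preliminaries}

\subsection{Notations}

The Euclidean norm is $|\cdot|$, and $a^\times b=a\times b$. For $R\in SO(3)$, $\log R\in\mathbb R^3$ is a rotation vector of $R$ of length at most $\pi$. A symbol without its agent index denotes the stacked vector. Smooth means $C^\infty$. We write $a\lesssim b$ if $a$ is at most a positive constant times $b$. ``Almost every'' and ``generic'' refer to Lebesgue measure. We use the fact that a projection of a semialgebraic set of dimension less than $d$ has measure zero in $\mathbb R^d$.

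\subsection{Graph Theory}

The graph $\mathcal G$ has $N\ge2$ nodes and weights $a_{ij}\ge0$, with $a_{ii}=0$. Body $i$ receives information from body $j$ when $a_{ij}>0$. The Laplacian $\mathcal L=[l_{ij}]$ acts on tuples of vectors by $(\mathcal Ly)_i=\sum_ja_{ij}(y_i-y_j)$. Except in part 2) of Theorem 3, $\mathcal G$ is strongly connected. Then there are $p_i>0$, unique up to scale, with
\begin{equation}\label{circ}
\sum_{i,j}p_ia_{ij}(y_i-y_j)=0\quad\text{for all }y.
\end{equation}
The kernel of $\mathcal L$ consists of the constant tuples, and its range is $\{y:\sum_ip_iy_i=0\}$.

The graph is \emph{detailed balanced} if $p_ia_{ij}=p_ja_{ji}$ for all $i,j$. Undirected graphs have this property. A graph with even one one-way edge does not.

\subsection{Degenerate Equilibria}

An equilibrium of a $C^l$ vector field, $1\le l<\infty$, has locally invariant $C^l$ center and unstable manifolds, tangent to the corresponding subspaces of the Jacobian. Solutions on the unstable manifold tend to the equilibrium as $t\to-\infty$ \cite{Van}. The next lemma combines this with a standard blow-up; see \cite{KF} for general results of this kind.

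\textit{Lemma 1:} Let $\dot w=Q(w)+O(|w|^3)$ be a $C^{10}$ system in $\mathbb R^3$, where $Q$ is homogeneous quadratic. There is a unit vector $n$ with $Q(n)=\lambda n$ and $\lambda\ge0$. For any such $n$, the following hold.

1) If $\lambda>0$, some nonzero solution tends to $0$ as $t\to-\infty$.

2) If $\lambda=0$ and the compression of $DQ(n)$ to $n^\perp$ has nonzero real eigenvalues, there is a locally invariant $C^8$ curve $w=\Omega n+O(\Omega^2)$, parametrized by $\Omega=n\cdot w$ near $0$.

\textit{Proof:} The tangential part of $Q$ vanishes somewhere on the unit sphere, so $Q(n)=\lambda n$ for some $n$. Since $Q$ is even, replacing $n$ by $-n$ changes the sign of $\lambda$.

Put $w=\Omega(n+y)$ with $y\in n^\perp$. Then $\dot\Omega=\Omega^2a(\Omega,y)$ and $\dot y=\Omega b(\Omega,y)$, where $a,b$ are $C^8$, $a(0,0)=\lambda$ and $b(0,0)=0$. This field is $\Omega$ times the field
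\begin{equation}\label{blow}
\Omega'=\Omega a(\Omega,y),\qquad y'=b(\Omega,y).
\end{equation}
The coordinate $\Omega$ is a left eigenvector of the Jacobian of (\ref{blow}) at the origin, with eigenvalue $\lambda$.

If $\lambda>0$, the unstable manifold of (\ref{blow}) therefore contains a point with $\Omega>0$. Its backward orbit stays in $\Omega>0$, where the two fields have the same oriented orbits. This proves 1).

In case 2), $\partial b/\partial y(0,0)$ is the given compression. The center manifold of (\ref{blow}) is thus a curve $y=y(\Omega)$ with $y(0)=0$, and the original field is tangent to it. \done

\section{Model-Free Optimal Attitude Consensus}

\subsection{Consensus Errors and Performance Function}

Body $i$ has attitude $R_i\in SO(3)$, angular velocity $\omega_i$, torque $\tau_i$ and inertia $J_i=J_i^\top>0$, and obeys
\begin{equation}\label{dyn}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i .
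\end{equation}
Write $J=(J_1,\dots,J_N)$ and
\[
\theta_{ij}=\log(R_j^\top R_i),\quad \theta_i=\theta_{i1},\quad v_i=\omega_i-\omega_1 .
\]
The \emph{disagreement} is $e=(\theta_i,v_i)_{i\ge2}$, and the state modulo a common rotation is $x=(e,\omega_1)$. We call $x=0$ \emph{rest}. The kinematics give
\begin{gather}
\omega_i=\exp(-\theta_i^\times)\omega_1+\big(I+O(|\theta_i|)\big)\dot\theta_i,\label{kin}\\
\tfrac{d}{dt}\tfrac12|\theta_{ij}|^2=\theta_{ij}\cdot(\omega_i-\omega_j).\label{dist}
\end{gather}
In particular, the distance $|\theta_i|$ changes at rate at most $|v_i|$.

For a parameter $\alpha>0$, the local consensus error is
\begin{equation}\label{delta}
\delta_i=\sum_ja_{ij}(\omega_i-\omega_j+\alpha\theta_{ij}).
\end{equation}
This is the error of \cite{source}, with a common $\alpha$ and with relative rotations in place of differences of attitude coordinates. We make this change because a steadily spinning body leaves the coordinate chart.

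The Baker--Campbell--Hausdorff formula gives $\theta_{ij}=\theta_i-\theta_j+\frac12\theta_i\times\theta_j+O(|\theta|^3)$. Hence, by (\ref{circ}),
\begin{equation}\label{area}
\sum_ip_i\delta_i=\frac\alpha2\sum_{i,j}p_ia_{ij}\,\theta_i\times\theta_j+O(|\theta|^3).
\end{equation}

The performance function of the network is
\begin{equation}\label{cost}
F=\int_0^\infty\big(|e|^2+|\tau|^2\big)\,dt .
\end{equation}
Let $F^*$ be its infimum over all torque signals, for the given $J$ and initial state. Positive definite weights, or a sum over the edges in place of $|e|^2$, change $F$ only by bounded factors.

\textit{Definition 1:} A closed loop achieves \emph{stable consensus} if rest is Lyapunov stable and $e(t)\to0$ from all nearby states. It \emph{spins up} if it has a solution on $(-\infty,0]$ that tends to rest as $t\to-\infty$ and has $\omega_1(0)\ne0$ and $e(0)\ne0$. Controller states are zero at rest.

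Thus, under spin-up, arbitrarily small initial states lead to one fixed nonzero spin and disagreement.

\textit{Definition 2:} An \emph{error-driven protocol} has the form
\begin{equation}\label{prot}
\dot z_i=g_i(z_i,\delta_i),\qquad\tau_i=f_i(z_i,\delta_i),
\end{equation}
where $f_i,g_i$ are smooth and vanish at the origin, and $z_i$ has any finite dimension, possibly zero. At the origin, $\partial_zg_i$ and the static gain $\partial_\delta f_i-\partial_zf_i(\partial_zg_i)^{-1}\partial_\delta g_i$ are required to be invertible. The protocol is \emph{linearly synchronizing at $J$} if all eigenvalues of the closed-loop Jacobian at rest have negative real parts, apart from the three zero eigenvalues of the common spin.

\textit{Lemma 2:} The linear system $J_i\dot\omega_i=-(\mathcal L\omega)_i$ induces $\dot v=-M_Jv$, where $-M_J$ is Hurwitz. The protocol $\tau_i=-k\delta_i$ is linearly synchronizing for all large $k$, uniformly on compact sets of inertias.

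\textit{Proof:} By (\ref{circ}), the derivative of $\sum_ip_i\omega_i^\top J_i\omega_i$ is $-\sum_{i,j}p_ia_{ij}|\omega_i-\omega_j|^2$. So every solution $v$ is square integrable, and $-M_J$ is Hurwitz. Under $\tau_i=-k\delta_i$, the linearization is $\dot\theta=v$, $\dot v=-kM_J(v+\alpha\theta)$. For each eigenvalue $\mu$ of $M_J$, it has eigenvalues $-\alpha+O(1/k)$ and $-k\mu+O(1)$. \done

\subsection{Gyroscopic Mismatch}

Define the free accelerations and their mismatch by
\[
\beta_i(w)=-J_i^{-1}(w\times J_iw),\quad m(w)=\big(\beta_i(w)-\beta_1(w)\big)_{i\ge2}.
\]
Let $\mlo$ and $\mhi$ be the minimum and maximum of $|m|$ on the unit sphere. The \emph{condition number} of the mismatch is $\chi=\mhi/\mlo\in[1,\infty]$. We set $\chi=1$ if $\mhi=0$, as happens for identical inertias. From (\ref{dyn}) and (\ref{kin}),
\begin{subequations}\label{err}
\begin{align}
\dot\theta_i&=v_i+O(|\omega||\theta|),\\
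\dot v_i&=J_i^{-1}\tau_i-J_1^{-1}\tau_1+m_i(\omega_1)+O(|\omega||v|).\label{errv}
\end{align}
\end{subequations}
The first equation is used only for small $\theta$.

\textit{Lemma 3:} For almost every $J$, $\mlo>0$, and hence $\chi<\infty$.

\textit{Proof:} It suffices to treat $N=2$. Consider the triples $(J_1,J_2,w)$ with $|w|=1$ and $J_2\beta+w\times J_2w=0$, where $\beta=\beta_1(w)$.

If $\beta\neq0$, it is not parallel to $w$, because $\beta\cdot J_1w=0$. The map $S\mapsto S\beta+w\times Sw$ from symmetric matrices to $\mathbb R^3$ is then onto. Indeed, matrices with $Sw=0$ give all of $w^\perp$, and $S=\beta w^\top+w\beta^\top$ gives a vector outside $w^\perp$. These triples therefore form a set of dimension at most $6+2+3=11$.

If $\beta=0$, then $w$ is an eigenvector of both matrices, and the dimension is $2+4+4=10$. The space of pairs $(J_1,J_2)$ has dimension $12$, which proves the claim. \done

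\textit{Remark 1:} At a consensus state with spin $w$ and zero torque, $\dot\delta=\mathcal L\beta(w)$, which is nonzero whenever $m(w)\neq0$. Thus the drift bound in \cite[Assumption 1]{source} cannot hold near rest unless $\mhi=0$.

Fix $0<j_-<j_+$, and let $\mathcal J$ be the set of $J$ with $j_-I\le J_i\le j_+I$ for all $i$. The next lemma shows that the mismatch cannot hide between sampling instants. Its use of Hilbert's basis theorem is borrowed from polynomial observability theory \cite{Sontag}.

\textit{Lemma 4:} There are an integer $\nu\ge1$ and $r_0>0$ such that, uniformly in $J\in\mathcal J$, every solution of (\ref{dyn}) with $|\omega|\le r_0$ on $[t,t+\nu]$ satisfies
\begin{equation}\label{obs}
\sup_{[t,t+\nu]}\big(|v|+|m(\omega_1)|\big)\lesssim\sum_{l=0}^\nu|v(t+l)|+\int_t^{t+\nu}|\tau| .
\end{equation}

\textit{Proof:} Let $m^{(0)}=m$ and $m^{(l+1)}=(D_wm^{(l)})\beta_1$. The components of $m^{(l)}$ are polynomials in $w$ and in the entries of the $J_i$ and $J_i^{-1}$, regarded as independent variables. They are homogeneous of degree $l+2$ in $w$. By Hilbert's basis theorem, $m^{(\nu)}=\sum_{l<\nu}G_lm^{(l)}$ for some $\nu\ge1$ and polynomial matrices $G_l$. Taking homogeneous parts, we may assume that $G_l$ has degree $\nu-l\ge1$ in $w$.

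Put $X=(v,m^{(0)}(\omega_1),\dots,m^{(\nu-1)}(\omega_1))$. By (\ref{dyn}) and (\ref{errv}), for $r_0\le 1$,
\[
\dot X=SX+O(r_0|X|+|\tau|),
\]
where $S$ is the block shift. By Gronwall's inequality, $X$ differs on $[t,t+\nu]$ from the solution of $\dot X=SX$ with the same initial value by $O(r_0|X(t)|+\int|\tau|)$.

The first block of that solution is a polynomial of degree at most $\nu$ whose derivatives at $t$ form $X(t)$. Its $\nu+1$ samples determine it, so
\[
|X(t)|\lesssim\sum_{l=0}^\nu|v(t+l)|+r_0|X(t)|+\int_t^{t+\nu}|\tau|.
\]
For small $r_0$ the middle term is absorbed, and (\ref{obs}) follows. \done

Squaring and integrating (\ref{obs}), we obtain
\begin{equation}\label{obs2}
\int_{t_0}^{t_1}|m(\omega_1)|^2dt\lesssim F\quad\text{if }|\omega|\le r_0\text{ on }[t_0,t_1+\nu].
\end{equation}

\section{Main Results}

\subsection{Spin-Up under Error-Driven Protocols}

\textit{Theorem 1:} Let $\mathcal G$ be strongly connected and $\alpha>0$.

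1) If $\mathcal G$ is not detailed balanced, every error-driven protocol spins up for almost every $J$ at which it is linearly synchronizing.

2) If $\mathcal G$ is detailed balanced, $\tau_i=-k\delta_i$ achieves stable consensus for every $k>0$ and every $J$.

3) In either case, for every error-driven protocol and almost every $J$ at which it is linearly synchronizing, rest is unstable or $\int_0^\infty|\tau|^2dt=\infty$ from some initial states arbitrarily close to rest.

\textit{Proof:} Constants in this proof may depend on $J$ and on the protocol.

1) By Lemma 3 we may assume $\mlo>0$. The subspace $\{e=0,z=0\}$ lies in the kernel of the Jacobian, so it is the center subspace. On a $C^{10}$ center manifold, parametrized by $w=\omega_1$, we have
\begin{equation}\label{cm}
(e,z)=O(|w|^2),\qquad\dot w=Q(w)+O(|w|^3),
\end{equation}
with $Q$ homogeneous quadratic. The chain rule gives $(\dot e,\dot z)=O(|w|^3)$. Then (\ref{dyn}) and $\mlo>0$ yield
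\begin{equation}\label{tq}
\tau_i=J_i\big(Q(w)-\beta_i(w)\big)+O(|w|^3),\qquad|\tau|\gtrsim|w|^2 .
\end{equation}

By Definition 2, $(z_i,\delta_i)\mapsto(g_i,f_i)$ is a local diffeomorphism. Inverting it gives
\begin{equation}\label{inv}
\delta_i=-C_i\tau_i-B_i(\tau_i)+O(|\tau_i|^3+|\dot z_i|),
\end{equation}
where $-C_i$ is the inverse of the static gain and $B_i$ is homogeneous quadratic. Neither depends on $J$. By (\ref{tq}) and (\ref{inv}), $\delta\neq0$, and so $e\neq0$, at all small $w\ne0$. It is therefore enough to find a nonzero solution of (\ref{cm}) that tends to $0$ as $t\to-\infty$.

Combining (\ref{area}) and (\ref{inv}) gives the balance law
\begin{align}\label{bal}
\sum_ip_iC_i\tau_i={}&-\frac\alpha2\sum_{i,j}p_ia_{ij}\theta_i\times\theta_j-\sum_ip_iB_i(\tau_i)\nonumber\\
&+O(|\theta|^3+|\tau|^3+|\dot z|).
\end{align}
Its terms of order $|w|^2$ are
\begin{equation}\label{Q}
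\sum_ip_iC_i\big(J_iQ(w)+w\times J_iw\big)=0 .
\end{equation}
We distinguish two situations.

\emph{Situation 1: The $C_i$ are not all multiples of one matrix.}

For a unit vector $w$, the linear map $J\mapsto\sum_ip_iC_i(w\times J_iw)$ has range $\sum_iC_i(w^\perp)$. Its rank is $2$ if all the planes $C_i(w^\perp)$ coincide, and $3$ otherwise. They coincide only if $w$ is an eigenvector of every $C_1^\top C_i^{-\top}$. One of these matrices is not scalar, so such unit vectors form a set of dimension at most $1$.

The pairs $(J,w)$ at which the map vanishes thus form a semialgebraic set of dimension at most
\[
\max\{2+(6N-3),\,1+(6N-2)\}=6N-1 .
\]
For almost every $J$, (\ref{Q}) now implies that $Q$ has no zero on the unit sphere. Part 1) of Lemma 1 gives the required solution.

\emph{Situation 2: $p_iC_i=q_iC$, with $C$ invertible and all $q_i\neq0$.}

Put $K=C^{-1}$ and $\bar J=\sum_iq_iJ_i$. For almost every $J$, the symmetric matrix $\bar J$ has distinct nonzero eigenvalues. By (\ref{Q}), $\bar JQ(w)=-w\times\bar Jw$. In an orthonormal eigenbasis of $\bar J$,
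\[
Q(w)=(\rho_1w_2w_3,\ \rho_2w_3w_1,\ \rho_3w_1w_2)
\]
with all $\rho_l\neq0$. Two of the $\rho_l$ have the same sign, say $\rho_2$ and $\rho_3$. Let $n$ be the first basis vector, with $\bar Jn=\Lambda n$. Then $Q(n)=0$, and the compression of $DQ(n)$ to $n^\perp$ has eigenvalues $\pm\sqrt{\rho_2\rho_3}$. Part 2) of Lemma 1 gives an invariant curve, on which $\dot\Omega=\varphi(\Omega)=O(|\Omega|^3)$.

\emph{Step 1 (Motion on the curve).} On the curve, $e$ and $z$ are $C^8$ functions of $\Omega$ of size $O(\Omega^2)$. Hence $(\dot e,\dot z)=O(|\Omega\varphi|)=O(\Omega^4)$. Let $\gamma_i=n\times J_in$. By (\ref{tq}) and (\ref{kin}), there are vectors $\xi_i$, with $\xi_1=0$, such that
\begin{gather*}
\tau_i=\Omega^2\gamma_i+O(|\Omega|^3),\qquad\theta_i=\Omega^2\xi_i+O(|\Omega|^3),\\
v_i=\Omega^3\,n\times\xi_i+O(\Omega^4).
\end{gather*}
The terms of order $\Omega^2$ in (\ref{inv}) give $\alpha(\mathcal L\xi)_i=-C_i\gamma_i$. Since $\sum_iq_i\gamma_i=n\times\bar Jn=0$, there is a unique $\eta\in(n^\perp)^N$ with
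\begin{equation}\label{eta}
p_i(\mathcal L\eta)_i=q_i\gamma_i,\qquad\eta_1=0,
\end{equation}
and then $\xi_i=-C\eta_i/\alpha$.

The function $E=\frac12\sum_iq_i\omega_i^\top J_i\omega_i$ equals $\frac12\Lambda\Omega^2+O(|\Omega|^3)$ on the curve, so $\dot E=\Lambda\Omega\varphi\,(1+O(|\Omega|))$. On the other hand, (\ref{dyn}) and (\ref{bal}) give
\begin{align*}
\dot E&=\omega_1\cdot\sum_iq_i\tau_i+\sum_iq_i\,v_i\cdot\tau_i\\
&=c\,\Omega^5+O(\Omega^6+\Omega^2|\varphi|),
\end{align*}
where
\begin{align*}
c={}&\sum_iq_i\,n\cdot(\xi_i\times\gamma_i)\\
&-n^\top K\Big(\frac\alpha2\sum_{i,j}p_ia_{ij}\xi_i\times\xi_j+\sum_ip_iB_i(\gamma_i)\Big).
\end{align*}
Comparing the two expressions for $\dot E$, we obtain
\begin{equation}\label{quartic}
\dot\Omega=\frac c\Lambda\,\Omega^4+O(|\Omega|^5).
\end{equation}
The leading power is even. If $c\ne0$, solutions on one half of the curve tend to rest as $t\to-\infty$. It remains to show that $c\neq0$ for almost every $J$.

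\emph{Step 2 (The part of $c$ that is odd under reflection).} By (\ref{eta}), $c$ is a quadratic form in $\eta$:
\begin{align}\label{c}
\alpha c(\eta)={}&-\sum_{i,j}p_il_{ij}\,n\cdot(C\eta_i\times\eta_j)\nonumber\\
&-\frac12\sum_{i,j}p_ia_{ij}\,n^\top K(C\eta_i\times C\eta_j)\nonumber\\
&-\alpha\sum_ip_i\,n^\top KB_i\Big(\frac{p_i}{q_i}(\mathcal L\eta)_i\Big).
\end{align}
Let $\hat c(\eta)$ be the average of $\det(G)\,c(G\eta_1,\dots,G\eta_N)$ over the orthogonal maps $G$ of the plane $n^\perp$. This averaging replaces each bilinear form on $n^\perp$ by its antisymmetric part. So it removes the last line of (\ref{c}) and the terms $i=j$ of the first line.

For $a,b\in n^\perp$, the vector $a\times b$ is parallel to $n$, and
\begin{gather*}
Ca\times b+a\times Cb=\big((\tr C)I-C^\top\big)(a\times b),\\
Ca\times Cb=(\det C)K^\top(a\times b).
\end{gather*}
The Cayley--Hamilton theorem for $K$ gives $(\tr C)I-C=(\det C)K((\tr K)I-K)$. Therefore
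\begin{equation}\label{odd}
\hat c(\eta)=\frac{\det C}{2\alpha}\,(n^\top KYn)\,\mathcal A(\eta),
\end{equation}
where $Y=(\tr K)I-K-K^\top$ and
\[
\mathcal A(\eta)=\sum_{i,j}p_ia_{ij}\,n\cdot(\eta_i\times\eta_j).
\]

\emph{Step 3 (Neither factor vanishes identically).} Suppose that $n^\top KYn=0$ for all $n$. Then $KY$ is skew-symmetric, so $\tr(KY)=0$ and the symmetric matrix $Y$ has rank $0$ or $2$. Since $\tr Y=\tr K$, we have $K+K^\top=(\tr Y)I-Y$. If $Y=0$, then $K$ is skew-symmetric and hence singular. If $Y$ has rank $2$, then
\[
\tr(KY)=\tfrac12\big((\tr Y)^2-\tr Y^2\big)
\]
is the product of the two nonzero eigenvalues of $Y$. Both cases are contradictory.

By (\ref{circ}), $\mathcal A$ does not change when one vector is added to all the $\eta_i$, so the condition $\eta_1=0$ is no restriction. Choose $i,j$ with $p_ia_{ij}\ne p_ja_{ji}$. Let $\eta_i,\eta_j$ be an oriented orthonormal basis of $n^\perp$, and let the other vectors be zero. Then $\mathcal A=p_ia_{ij}-p_ja_{ji}\neq0$. This is the only use of the failure of detailed balance.

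\emph{Step 4 (Genericity).} Take $(\bar J,J_2,\dots,J_N)$ as linear coordinates for $J$. By Step 3, for almost every $\bar J$ no eigenvector satisfies $n^\top KYn=0$. Fix such a $\bar J$ and the axis $n$. By (\ref{odd}), $\hat c$ is not the zero form, so neither is $c$.

The map $J_i\mapsto n\times J_in$ is onto $n^\perp$. Hence (\ref{eta}) maps $(J_2,\dots,J_N)$ linearly onto $\{\eta\in(n^\perp)^N:\eta_1=0\}$. Thus $c$ is a nonzero polynomial in $(J_2,\dots,J_N)$, and Fubini's theorem completes the proof of 1).

2) This is the usual energy argument; compare \cite{DTK}, \cite{SSL}. The function
\[
V=\frac12\sum_ip_i\omega_i^\top J_i\omega_i+\frac{k\alpha}4\sum_{i,j}p_ia_{ij}|\theta_{ij}|^2
\]
is positive definite in $x$. By (\ref{dist}) and detailed balance, $\dot V=-\frac k2\sum_{i,j}p_ia_{ij}|\omega_i-\omega_j|^2$. So rest is stable.

Along a small solution with $v\equiv0$, the vectors $R_i\theta_{ij}=\log(R_iR_j^\top)$ are constant. Then $R_i\tau_i$ is constant. It is the derivative of the bounded vector $R_iJ_i\omega_i$, so it is zero. This gives $\mathcal L\theta=O(|\theta|^2)$, and hence $\theta=0$. LaSalle's principle yields $e(t)\to0$.

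3) The proof of 1) up to (\ref{quartic}) holds on every strongly connected graph. So, for almost every $J$ in question, stability of rest forces Situation 2 with $c=0$. A solution starting on the curve at a small $\Omega\neq0$ then remains on it, and $\Omega^{-4}$ grows at most linearly by (\ref{quartic}). By (\ref{tq}), $|\tau|^2\gtrsim\Omega^4$, which is not integrable. \done

\textit{Remark 2:} For $\tau_i=-k\delta_i$, take $q_i=p_i$ and $C=I/k$. Then (\ref{quartic}) and (\ref{c}) become
\begin{equation}\label{simple}
\dot\Omega=\frac{\mathcal A(\eta)}{2k\alpha\Lambda}\,\Omega^4+O(|\Omega|^5).
\end{equation}
The mechanism is as follows. A common spin tilts each body by an amount of order $\Omega^2$. Since rotations do not commute, the coupling torques leave a net axial torque, proportional to the signed area that the tilts enclose along the cycles of the graph. This torque is the same for both senses of spin, so it accelerates one of them. A larger gain only slows the growth.

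\textit{Remark 3:} The compensator of \cite{source} couples neighboring agents and is not of the form (\ref{prot}), so part 1) does not apply to it. Part 3) does, for any smooth policy depending on $(\delta,\tau)$ and vanishing at the origin. Indeed, with $z=\tau$ it satisfies $\sum_ip_i\dot\tau_i=-2\sum_ip_i\tau_i$. This is (\ref{bal}) with $C_i=I$ and without the quadratic terms, and (\ref{quartic}) follows as before, for some $c$. Stability and finite cost are both required of the admissible policies from which policy iteration starts.

\subsection{An Order-Optimal Event-Triggered Protocol}

The network must remove a spin that the bodies cannot share, but should keep a spin that costs nothing. We therefore let each body brake in proportion to the disagreement that it observes.

Fix a period $T>0$ and gains $k,b>0$, and put $\alpha=k^2/T$. Define
\begin{gather}
d_i=\sum_ja_{ij}\big(|\omega_i-\omega_j|+\alpha|\theta_{ij}|\big),\nonumber\\
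\kappa_i=-\frac1T\Big(k\delta_i+b\,\frac{d_i\,\omega_i}{|\omega_i|+d_i}\Big),\label{law}
\end{gather}
where $0/0=0$. As in periodic event-triggered control \cite{HDT}, body $i$ reads its neighbors only at the instants $hT$, $h=0,1,\dots$. It sets $\tau_i=\kappa_i$ if $h=0$ or if
\begin{equation}\label{trig}
|\tau_i-\kappa_i|>\frac{b\,d_i}{2T},
\end{equation}
and holds its torque at all other times. The inter-event times are at least $T$ by construction.

\textit{Theorem 2:} Let $\mathcal G$ be strongly connected. There are $k,b,r>0$, depending only on $\mathcal G$, $j_-$ and $j_+$, such that for all $T>0$ and $J\in\mathcal J$, the protocol (\ref{law}), (\ref{trig}) achieves stable consensus. Whenever $|\theta(0)|+T|\omega(0)|\le r$, we have $e(t)\to0$ and
\begin{align}\label{main}
|e(0)|^2+\mlo\,|\omega(0)|^3&\lesssim F^*\le F\nonumber\\
&\lesssim|e(0)|^2+\mhi\,|\omega(0)|^3 .
\end{align}
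In particular, $F\lesssim\chi F^*$ whenever $\chi<\infty$, which includes almost every $J$ and all identical inertias. The constants depend only on $\mathcal G$, $j_-$, $j_+$ and $T$.

\textit{Proof:} Passing to the variables $(t/T,T\omega,T^2\tau)$ preserves (\ref{dyn}) and changes (\ref{cost}) by bounded factors. So we take $T=1$. Put
\[
s=\Big(\sum_ip_i\omega_i^\top J_i\omega_i\Big)^{1/2}.
\]
It is comparable to $|\omega|$, and $|\dot s|\lesssim|\tau|$ for any torque. A subscript $h$ on $e$, $x$ or $s$ denotes the value at time $h$.

\emph{Step 1 (The sampled linear loop).} If $\tau=-k\delta(h)$ is held on $[h,h+1)$, the linearization of (\ref{err}) gives the map
\[
\Phi_J:(\theta,v)\mapsto(\theta+v+\tfrac12a,\ v+a),\quad a=-kM_J(v+k^2\theta).
\]
Its eigenvalues are $1+k\sigma$, where $\sigma^2+\mu\sigma+\mu k(1+k\sigma/2)=0$ and $\mu$ is an eigenvalue of $M_J$. They equal $1-k\mu+O(k^2)$ and $1-k^2+O(k^3)$.

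By Lemma 2, $\mu$ ranges over a compact subset of the open right half-plane. We can thus fix a small $k$ and $\varrho\in(0,1/3)$ with $|\Phi_J^l|\lesssim(1-3\varrho)^l$ for all $l\ge0$ and $J\in\mathcal J$. The norm $\sup_l(1-3\varrho)^{-l}|\Phi_J^le|$ is uniformly equivalent to $|e|$, and $\Phi_J$ contracts it by the factor $1-3\varrho$. Let $u_h$ be this norm of $e_h$.

\emph{Step 2 (The disagreement).} Let $b\le1$, and let $|x_h|$ be small. On $[h,h+1)$, the trigger (\ref{trig}) ensures that $\tau_i=-k\delta_i+\zeta_i$, with
\begin{equation}\label{zeta}
\Big|\zeta_i+\frac{b\,d_i\,\omega_i}{|\omega_i|+d_i}\Big|\le\frac{b\,d_i}2,
\end{equation}
where $\delta_i,d_i,\omega_i$ are evaluated at time $h$. Hence $|\zeta|\lesssim bu_h$, $|\tau|\lesssim u_h$ and $|s_{h+1}-s_h|\lesssim u_h$. On this interval $|x|\lesssim|x_h|$, and Gronwall's inequality in (\ref{err}) gives $|e|\lesssim u_h+\mhi s_h^2$. Integrating (\ref{err}), we find
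\[
e_{h+1}=\Phi_Je_h+O\big((b+|x_h|)u_h+\mhi s_h^2\big).
\]
Fix a small $b$, and use $s_h^2\le2s_{h+1}^2+O(u_h^2)$. For small $|x_h|$ we obtain
\begin{equation}\label{u}
u_{h+1}\le(1-\varrho)u_h+c_1\mhi\,s_{h+1}^2 .
\end{equation}

\emph{Step 3 (The spin).} On $[h,h+1]$, $\omega_i$ changes by $O(u_h+s_h^2)$. Therefore
\[
s_{h+1}^2-s_h^2=2\sum_ip_i\,\omega_i(h)\cdot\tau_i+O(u_h^2+u_hs_h^2).
\]
Writing $\omega_i=\omega_1+v_i$ and using (\ref{area}), we get $\sum_ip_i\omega_i\cdot\delta_i=O(u_h^2)$. Since $|\omega_i|^2/(|\omega_i|+d_i)\ge|\omega_i|-d_i$, (\ref{zeta}) gives
\[
\omega_i\cdot\zeta_i\le-\tfrac12b\,d_i|\omega_i|+b\,d_i^2 .
\]
By connectivity, $\sum_ip_id_i$ is comparable to $u_h$. Also $s_h\lesssim|\omega_i|+u_h$ for each $i$. So, for some $c_2>0$ and small $|x_h|$,
\[
s_{h+1}^2-s_h^2\le-c_2u_hs_h+O(u_h^2).
\]
The identity $y^3-a^3=\frac32a(y^2-a^2)+(y+\frac a2)(y-a)^2$ now yields
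\begin{equation}\label{s}
s_{h+1}^3-s_h^3\le-c_2u_hs_h^2+c_3|x_h|u_h^2 .
\end{equation}

\emph{Step 4 (Stability and the upper bound).} Suppose that $|x_h|\le r_1$ for $0\le h\le H$, with $r_1$ small. Put $U=\sum_{h=0}^Hu_h^2$ and $W=\sum_{h=0}^Hu_hs_h^2$. Multiply (\ref{u}) by $u_{h+1}$ and sum over $h<H$. Sum (\ref{s}) over $h\le H$. This gives
\[
\varrho U\le u_0^2+c_1\mhi W,\qquad s_{H+1}^3+c_2W\le s_0^3+c_3r_1U .
\]
Since $\mhi$ is bounded on $\mathcal J$, we can fix $r_1$ so small that these inequalities imply
\begin{equation}\label{sum}
U\lesssim u_0^2+\mhi s_0^3,\qquad s_{H+1}^3\lesssim u_0^2+s_0^3 .
\end{equation}
With (\ref{u}), we get $|x_{H+1}|\lesssim|x_0|^{2/3}$, with a constant independent of $H$. For small $r$, induction shows that this bound and (\ref{sum}) hold for all $H$. This proves stability.

By Lemma 4 and (\ref{dist}),
\[
\sup_{[h,h+1)}\big(|e|+|\tau|\big)\lesssim\sum_{l=0}^\nu u_{h+l}.
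\]
Together with (\ref{sum}), this gives $e(t)\to0$ and the upper bound in (\ref{main}).

\emph{Step 5 (The lower bound).} Now take an arbitrary torque signal, with cost $F$. The left side of (\ref{main}) is bounded, so we may assume that $F$ is below any fixed constant. Then $|\omega|\le r_0$ on $[0,1+\nu]$ if $r$ is small. By (\ref{dist}), (\ref{errv}) and (\ref{obs2}),
\[
|e(0)|\lesssim\int_0^1\big(|e|+|\tau|+|m(\omega_1)|\big)dt\lesssim\sqrt F .
\]

Next suppose that $\mlo s_0>0$, and put $t_1=1/(\mlo s_0)$. For small $r$, we have $t_1\ge\nu$. If $s$ leaves $[s_0/2,2s_0]$ during $[0,2t_1]$, then $s_0\lesssim\int_0^{2t_1}|\tau|\lesssim\sqrt{t_1F}$, so $F\gtrsim\mlo s_0^3$.

Otherwise $|\omega|\le r_0$ on $[0,2t_1]$, and there
\[
\mlo s_0^2\lesssim\mlo|\omega_1|^2+\mlo|v|^2\lesssim|m(\omega_1)|+|v| .
\]
Square this, integrate over $[0,t_1]$ and apply (\ref{obs2}). We obtain $F\gtrsim t_1\mlo^2s_0^4=\mlo s_0^3$. \done

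\textit{Remark 4:} Any bounded set of initial angular velocities is covered by taking $T$ small, while the initial attitude disagreement must be small. The ratio $\chi$ measures only how the mismatch varies with the direction of spin, so the guarantee does not deteriorate merely because the mismatch is small. If $\mlo>0$, (\ref{main}) shows that $F^*$ is comparable to $|\omega|^3$ on $\{e=0\}$. Hence the optimal value function is not a function of the disagreement alone. It is not $C^3$ at rest either, since a nonzero cubic form cannot be nonnegative.

\subsection{Necessity of Nonsmoothness and Strong Connectivity}

Call a controller \emph{order-optimal at $J$} if $F\le\Gamma F^*$ on a neighborhood of rest, for some constant $\Gamma$ that may depend on $J$. A \emph{distributed protocol} is any deterministic causal rule, with unique closed-loop solutions, by which each body computes its torque and messages from its own state and from the states and messages of the bodies that it receives.

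\textit{Theorem 3:} 1) If $\mlo>0$, no smooth feedback $\tau=\kappa(x)$ is order-optimal at $J$, even if it is centralized and designed for this $J$.

2) If $\mathcal G$ is not strongly connected, no distributed protocol that is independent of $J$ is order-optimal at every $J\in\mathcal J$ with $\chi<\infty$.

\textit{Proof:} Since $F^*$ does not depend on the graph, Theorem 2 for the complete graph gives $F^*\lesssim|e(0)|^2+|\omega(0)|^3$ near rest.

1) Suppose that $\kappa$ is order-optimal. Then $\kappa(0)=0$. Apply the bound on $F$ to the initial state $\epsilon x_0$, divide by $\epsilon^2$, and let $\epsilon\to0$ on bounded time intervals. The linearized loop then has cost $\lesssim|e(0)|^2$. So $D\kappa(0)$ vanishes on $\{e=0\}$, and the linearized equation for $e$ is autonomous with square integrable solutions. It is therefore Hurwitz, and (\ref{cm}) and (\ref{tq}) hold, without $z$.

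By Lemma 1, $Q(n)=\lambda n$ for a unit vector $n$ and some $\lambda\ge0$. Start on the center manifold at $w(0)=\epsilon n$. As $\epsilon\to0$, $w(t/\epsilon)/\epsilon$ tends to $n/(1-\lambda t)$ uniformly on compact subsets of $[0,1/\lambda)$, where $1/0=\infty$. By (\ref{tq}),
\[
\liminf_{\epsilon\to0^+}\frac F{\epsilon^3}\gtrsim\int_0^{1/\lambda}\frac{dt}{(1-\lambda t)^4}=\infty .
\]
But $e(0)=O(\epsilon^2)$, so $F^*=O(\epsilon^3)$. This is a contradiction.

2) Some nonempty proper set $\mathcal S$ of bodies receives nothing from outside. We may assume that $1\in\mathcal S$. By Lemma 3, there are matrices $J'$ and $J''$ within the bounds such that the tuple with $J'$ on $\mathcal S$ and $J''$ elsewhere has $\mlo>0$. Start in consensus with a small spin $w\ne0$.

If all inertias equal $J'$, then $F^*=0$, so an order-optimal protocol applies no torque. For the mixed tuple, the bodies in $\mathcal S$ have the same observations, so body $1$ again moves freely. Then $|\omega_1|$ stays comparable to $|w|$, and $|m(\omega_1)|$ stays bounded away from zero.

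Suppose that the cost is finite. Then the integrals of $|v|$ and $|\tau|$ over $[t,t+1]$ tend to zero. Since $s\lesssim|\omega_1|+|v|$ and $|\dot s|\lesssim|\tau|$, we get $|\omega|\le r_0$ for all large $t$. This contradicts (\ref{obs2}). So $F=\infty$, whereas $F^*<\infty$. \done

\section{Example}

The growth in (\ref{simple}) is slow, and one might hope that a small mismatch produces only a small spin. This section shows that it need not.

Consider the directed ring with $N\ge3$ and $a_{i,i+1}=1$, with indices modulo $N$. Let $n,n'$ be orthonormal vectors, $\psi=2\pi/N$ and $Z=\exp(\psi n^\times)$. Take
\[
J_i=Z^iJ_\varepsilon Z^{-i},\qquad J_\varepsilon=I+\varepsilon(n'n^\top+nn'^\top),
\]
and define
\[
\Omega_*=\frac\alpha2\cot\frac\pi N .
\]

\textit{Theorem 4:} Fix $N$ and $\alpha$, and let $\tau_i=-k\delta_i$ with $k$ sufficiently large. For all sufficiently small $\varepsilon>0$, the protocol is linearly synchronizing. Nevertheless, for every $\Omega_0\in(0,\Omega_*]$, the state $x$ of the solution with $R_i(0)=I$ and $\omega_i(0)=\Omega_0n$ converges to a point with $e\neq0$ and $|\omega_i|=\Omega_*+O(\varepsilon)$.

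\textit{Proof:} The first claim is Lemma 2. By symmetry, the solution has the form $R_i=Z^iRZ^{-i}$, $\omega_i=Z^iw$. With $\hat n=R^\top n$, it obeys
\begin{equation}\label{ring}
\begin{aligned}
\dot{\hat n}&=\hat n\times w,\\
J_\varepsilon\dot w&=-w\times J_\varepsilon w-k\big((I-Z)w+\alpha\vartheta\big),
\end{aligned}
\end{equation}
where $\vartheta=\log(Z\exp(-\psi\hat n^\times))$ and $\theta_{i,i+1}=Z^i\vartheta$.

Write $\hat n=\sqrt{1-|u|^2}\,n+u$ and $w=\Omega n+y$, with $u,y\in n^\perp$. Identify $n^\perp$ with $\mathbb C$, so that $n'=1$ and $n^\times$ is multiplication by $\mathrm i$. Put $\ell=1-\exp(\mathrm i\psi)$. Multiplying unit quaternions gives
\[
\vartheta=\big(1+O(|u|^2)\big)\big[\sin\psi\,(n-\hat n)-(1-\cos\psi)\,n\times\hat n\big].
\]
Hence $\vartheta=-\mathrm i\ell u+O(|u|^2)$ and $\hat n\cdot\vartheta=-\frac12|u|^2\sin\psi+O(|u|^4)$.

For $\varepsilon=0$, the line $u=y=0$ consists of equilibria, with transverse linearization
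\[
\dot u=\mathrm i(y-\Omega u),\qquad\dot y=-k\ell(y-\mathrm i\alpha u).
\]
The eigenvalues are $-\alpha-\mathrm i\Omega+O(1/k)$ and $-k\ell+O(1)$. For large $k$, they have negative real parts on $-1\le\Omega\le\Omega_*+1$.

We apply Fenichel's theorem \cite{Fen}. For small $\varepsilon$, this segment persists as a locally invariant attracting graph $(u,y)(\Omega,\varepsilon)$, jointly $C^{10}$, which contains all nearby equilibria. There is also a uniformly Lipschitz projection onto the graph along stable fibers. A nearby solution is asymptotic to the solution from its projection, provided that the latter stays in a compact part of the interior of the graph.

The graph passes through rest. Its tangent there is an eigenvector of the Jacobian close to the $\Omega$-axis, so it is that axis, the eigenspace of the simple eigenvalue $0$. Therefore $(u,y)=\varepsilon\Omega^2(\tilde u,\tilde y)$, with $\tilde u,\tilde y$ of class $C^7$ in $(\Omega,\varepsilon)$.

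The momentum $P=\hat n\cdot J_\varepsilon w$ satisfies
\[
\dot P=-k\big(\operatorname{Re}(\bar u\ell y)+\alpha\,\hat n\cdot\vartheta\big),
\]
and $\partial P/\partial\Omega=1+O(\varepsilon)$ on the graph. So $\dot\Omega=\varepsilon^2\Omega^4\Psi(\Omega,\varepsilon)$ there, with $\Psi$ of class $C^1$. The terms of order $\varepsilon$ in (\ref{ring}) give, at $\varepsilon=0$,
\[
\tilde y=\Omega\tilde u,\qquad k\ell(\Omega-\mathrm i\alpha)\tilde u=-\mathrm i .
\]
Since $|\ell|^2=2(1-\cos\psi)$, it follows that
\begin{align*}
\Psi(\Omega,0)&=k|\tilde u|^2\Big(\frac\alpha2\sin\psi-\Omega(1-\cos\psi)\Big)\\
&=\frac{\Omega_*-\Omega}{2k(\alpha^2+\Omega^2)} .
\end{align*}
For small $\varepsilon$, $\Psi$ thus has a single zero $\Omega_\varepsilon=\Omega_*+O(\varepsilon)$, which attracts every point of the graph with $\Omega>0$. At this zero $u\neq0$, and so $\vartheta\neq0$.

The initial state lies within $O(\varepsilon\Omega_0^2)$ of the point of the graph above $\Omega_0$. Its projection therefore has $\Omega=\Omega_0+O(\varepsilon\Omega_0^2)>0$, and the claim follows. \done

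To leading order, the final spin $\Omega_*$ depends neither on the gain nor on the size of the mismatch, and it grows linearly with $N$. The final disagreement is of order $\varepsilon$.

\section{Conclusion}

On strongly connected graphs, detailed balance is the exact condition under which a smooth error-driven protocol with finite invertible static gains can be both linearly synchronizing and stable on a set of inertias of positive measure. Without it, the mismatch of the inertias turns the circulation of the graph into a torque that spins the network up. A nonsmooth brake, proportional to the observed disagreement, removes this instability on every strongly connected graph and admits an event-triggered implementation. Near rest, it attains the order of the centralized optimal cost for generic or identical inertias.

Two questions remain open. Theorem 1 produces escaping solutions, but does not determine what fraction of the small initial states escape. We also do not know whether an inertia-independent static feedback can have a cost ratio that is bounded independently of $\chi$.

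\begin{thebibliography}{99}

\bibitem{survey} X. Jin, D. W. C. Ho, and Y. Tang, ``Synchronization of multiple rigid body systems: A survey,'' arXiv:2306.02309, 2023.

\bibitem{DTK} D. V. Dimarogonas, P. Tsiotras, and K. J. Kyriakopoulos, ``Leader--follower cooperative attitude control of multiple rigid bodies,'' \emph{Syst. Control Lett.}, vol. 58, 2009.

\bibitem{SSL} A. Sarlette, R. Sepulchre, and N. E. Leonard, ``Autonomous rigid body attitude synchronization,'' \emph{Automatica}, vol. 45, pp. 572--577, 2009.

\bibitem{Ren} W. Ren, ``Distributed cooperative attitude synchronization and tracking for multiple rigid bodies,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 18, 2010.

\bibitem{BBT} M. Boughellaba, S. Berkane, and A. Tayebi, ``Attitude synchronization on SO(3) for heterogeneous multi-agent systems using vector measurements,'' arXiv:2503.22870, 2025.

\bibitem{Wang} H. Wang, ``Flocking of networked uncertain Euler--Lagrange systems on directed graphs,'' \emph{Automatica}, vol. 49, 2013.

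\bibitem{MRC} J. Mei, W. Ren, and J. Chen, ``Distributed consensus of second-order multi-agent systems with heterogeneous unknown inertias and control gains under a directed graph,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.

\bibitem{VLH} K. G. Vamvoudakis, F. L. Lewis, and G. R. Hudas, ``Multi-agent differential graphical games: Online adaptive learning solution for synchronization with optimality,'' \emph{Automatica}, vol. 48, 2012.

\bibitem{source} X. Jin, S. Mao, L. Kocarev, C. Liang, S. Wang, and Y. Tang, ``Event-triggered optimal attitude consensus of multiple rigid body networks with unknown dynamics,'' arXiv:2202.02547, 2022.

\bibitem{WWA} P. Wieland, J. Wu, and F. Allg\"ower, ``On synchronous steady states and internal models of diffusively coupled systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.

\bibitem{LS} J. G. Lee and H. Shim, ``A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling,'' \emph{Automatica}, vol. 117, 2020.

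\bibitem{FHLV} M. Fruchart, R. Hanai, P. B. Littlewood, and V. Vitelli, ``Non-reciprocal phase transitions,'' \emph{Nature}, vol. 592, 2021.

\bibitem{ST} G. Sidorenko and J. Thunberg, ``Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs,'' arXiv:2610.28341, 2026.

\bibitem{BMZ} G. Barkai, L. Mirkin, and D. Zelazo, ``On the internal stability of diffusively coupled multi-agent systems and the dangers of cancel culture,'' arXiv:2210.06149, 2022.

\bibitem{LD} C. Langbort and J.-C. Delvenne, ``Distributed design methods for linear quadratic control and their limitations,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.

\bibitem{Van} A. Vanderbauwhede, ``Centre manifolds, normal forms and elementary bifurcations,'' \emph{Dynamics Reported}, vol. 2, 1989.

\bibitem{KF} V. V. Kozlov and S. D. Furta, \emph{Asymptotic Solutions of Strongly Nonlinear Systems of Differential Equations}. Springer, 2013.

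\bibitem{Sontag} E. D. Sontag, ``On the observability of polynomial systems, I: Finite-time problems,'' \emph{SIAM J. Control Optim.}, vol. 17, 1979.

\bibitem{HDT} W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, ``Periodic event-triggered control for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.

\bibitem{Fen} N. Fenichel, ``Geometric singular perturbation theory for ordinary differential equations,'' \emph{J. Differential Equations}, vol. 31, pp. 53--98, 1979.

\end{thebibliography}

\end{document}
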